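# One Value Link Function Suffices: Reinforcement Learning in Low-Rank Partially Observable Systems without the Curse of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning in a partially observable system, given a class of policies and critics but no class of models. Uehara, Sekhari, Lee, Kallus and Sun proved that if the critics contain value link functions, the sample complexity is polynomial in the PO-bilinear rank. That rank can be exponential in the memory length even when there is only one latent state. We show that the rank $d$ of the dynamics can take its place. If a single comparator policy has a value link function in the class, our algorithm competes with that policy after
$$\tilde O\big(d^4H^5A^2C^2\ln(|\Pi||\mathcal G|/\delta)/\epsilon^2\big)$$
episodes. Here $H$ is the horizon, $A$ is the number of actions, $\Pi$ and $\mathcal G$ are the policy and critic classes, and $C$ bounds the critics. Policies may use the entire history, and the observation space may be infinite. We assume no discriminator class, Bellman completeness, observability or decodability. The bound follows from a theorem for *spliced PO-bilinear classes*, which include the original PO-bilinear classes as a special case.

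## 1 Introduction

An agent that cannot see the state of its environment must act on its memory of past observations. The number of possible memories grows exponentially with their length, so function approximation is needed even when the latent dynamics are simple. A good guarantee should then depend on the complexity of the dynamics and of the function class, and not on the number of memories.

Uehara et al. [USL+22] developed an actor-critic theory for this problem. Their critics are *value link functions*: functions of a memory and a short future whose conditional mean is the latent value. Their main theorem concerns the matrix of average Bellman losses, indexed by actor-critic pairs and roll-in policies. If this matrix has rank $d_{\rm PO}$, called the PO-bilinear rank, their algorithm PROVABLE needs a number of episodes proportional to $d_{\rm PO}^2$.

For a POMDP with states $\mathcal S$, observations $\mathcal O$ and $M$-step memory, their bound on $d_{\rm PO}$ is $|\mathcal S|(|\mathcal O|A)^M$. The exponential growth is real, as Lemma 3 below shows. A second algorithm in [USL+22] removes the factor $|\mathcal O|^M$, but it requires a Bellman-complete class of discriminators and still pays $A^M$. Later polynomial guarantees for history-dependent policies rely on a realizable class of models. This leaves the following question.

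> *Is a realizable value link function enough to learn history-dependent policies with polynomially many episodes?*

We prove that it is, whenever the dynamics have low rank. The proof has three ingredients.

1. The link equation holds for every combination of a memory and a state. We can therefore test a critic by splicing a memory onto futures recorded in other episodes. For a fixed memory, the mean residual is linear in a $d$-dimensional state.
2. Averaging over episodes can hide errors that are correlated with the past. To expose them we weight each episode by a function of its past, which we call an *instrument*. The on-policy Bellman error is the trace of an operator of rank at most $d$. A large error forces a large eigenvalue, and power iteration then learns a suitable instrument from data.
3. Testing at every memory can overfit when $\mathcal O$ is infinite. We test only at memories assembled from observations seen earlier, and show that these suffice in all but $\tilde O(dH)$ rounds.

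The consequences are listed below and in Table 1.

**POMDPs with finitely many states.** The sample complexity is polynomial in $|\mathcal S|$. It depends on the memory length and the observation space only through the size and range of the function class.

**POMDPs with low-rank latent transition.** The same holds with the transition rank in place of $|\mathcal S|$. Both the discriminators and the factor $A^M$ are removed.

**Predictive state representations (PSRs).** The same holds with the size of a minimum core test set $\mathcal Q$.

**PO-bilinear classes.** With splicing switched off, our theorem recovers the finite-class bound of [USL+22].

| Result | Setting | Needed besides link functions | Rank and memory factor |
|---|---|---|---|
| [USL+22], main theorem | POMDP | nothing | $\lvert\mathcal S\rvert^2(\lvert\mathcal O\rvert A)^{2M}$ |
| [USL+22], main theorem | PSR | nothing | $\lvert\mathcal Q\rvert^2(\lvert\mathcal O\rvert A)^{2M}$ |
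| [USL+22], second algorithm | rank-$d$ transition | complete discriminators | $d^2A^M$ |
| Theorem 2 | any rank-$d$ system | nothing | $d^4H$ |

*Table 1. Up to logarithms, each bound is the last column times $H^4A^2C^2/\epsilon^2$ times the logarithm of the class size. For product classes, [USL+22] count the class at a single step, which saves at most a factor $H$. In the last row, $d\le|\mathcal S|$ for POMDPs and $d\le|\mathcal Q|$ for PSRs.*

### 1.1 Related Works

**Low-rank Bellman errors.** Optimism combined with elimination by average Bellman error comes from [JKA+17, DKL+21]. The closest work to ours is [USL+22], from which we take link functions, the Bellman loss and the outer loop of the algorithm. Zhong et al. [ZXZ+22] analyze posterior sampling for PO-bilinear classes under the same factorization. The model-free bounds of [FGQ+23, LWZ25] for bilinear classes likewise scale with the rank of the average Bellman errors.

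**Model-based learning under partial observability.** Polynomial bounds are known for revealing POMDPs [LCSJ22] and for regular, well-conditioned and B-stable PSRs [ZUSL23, LNSJ23, CBM23]. These results need a class containing the true law of the observations, together with a stability condition on that law. When both are available, [CBM23] gives smaller exponents than ours. We assume neither. For $M$-step decodable POMDPs, [EJKM22] gives a value-based algorithm under completeness and shows that exponential dependence on $M$ is unavoidable. Remark 1 explains why this is consistent with our result.

**The curse of memory.** In off-policy evaluation, link functions appear as future-dependent value functions [UKB+23]. Zhang and Jiang [ZJ24] named the deterioration of these guarantees with memory length the curse of memory, and [ZL26] approaches it through coverings of the belief space. The lower bound of [ZJ25] applies to offline methods that query the target policy only on observed histories. Our algorithm also queries histories that never occurred. To our knowledge, no earlier online guarantee is polynomial in the memory length under realizability and low-rank dynamics alone.

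**Techniques.** Replaying a transition under other internal states of the agent is used for reward machines [TKVM22]. Reusing samples across many policies goes back to trajectory trees [KMN99]. Our instrument construction is a clipped, non-symmetric relative of the noisy power method [HP14]. We also use barycentric spanners [AK08] and a dominating measure of the kind assumed in [XJ21].

### 1.2 Organization

Section 2 fixes notation. Section 3 defines link functions and spliced PO-bilinear classes, and Section 4 gives examples. Section 5 presents the algorithm and its sample complexity. The proofs are in the appendices.

## 2 Preliminary

The observation space $\mathcal O$ is a standard Borel space, and the action set $\mathcal A$ has $A$ elements. The history before step $h$ is $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. At step $h\in[H]$ the system emits $o_h\sim\mathbb P_h(\cdot\mid\tau_h)$. The agent then draws $a_h\sim\pi_h(\cdot\mid\tau_h,o_h)$ and receives $r_h=r_h(o_h,a_h)\in[0,1]$. The value of a policy is $J(\pi)=\mathbb E^\pi\sum_{h\le H}r_h$. This setting includes POMDPs, PSRs and $M$-memory policies.

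Fix a future length $K\ge1$, and let the system run for $K$ unrewarded steps after step $H$, with dummy observations if necessary. Write
$$w_h=(o_{h:h+K-1},a_{h:h+K-2}),\qquad y_h=(o_h,a_h,w_{h+1}).$$
Thus $y_h$ contains both $w_h$ and $w_{h+1}$. Let $\mathbb P^{\pi,h}$ be the law of the episode $\xi=(\tau_h,y_h)$ when the first $h-1$ actions follow $\pi$ and the remaining actions are uniform.

**Definition 1 (Rank of the dynamics).** The system has rank at most $d$ if the following holds for each $h\in[H]$. As $\tau$ varies, the laws of $y_h$ given $\tau_h=\tau$ under uniform actions span a space of signed measures of dimension at most $d$.

**Function approximation.** A critic is a sequence of functions $g_h(\tau_h,w_h)\in[-C,C]$, where $C\ge1$ and $g_{H+1}=0$. The learner is given a finite set $\mathcal F$ of actor-critic pairs $f=(\pi,g)$, for example $\mathcal F=\Pi\times\mathcal G$. Its goal is to find $\hat\pi$ with $J(\hat\pi)\ge J(\pi^\star)-\epsilon$ for a comparator $\pi^\star$, such as the best policy in $\Pi$.

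**Additional notation.** We write $\mathbb E_{\mathcal D}$ for the average over a batch $\mathcal D$, and $\mathrm{clip}$ for the projection onto $[-1,1]$. All functions are measurable. In conditions on the true history, we ignore a fixed set that is null under uniform actions, and hence under every policy. The symbol $\tilde O$ hides factors polylogarithmic in $d,H,A,C,1/\epsilon$ and $\ln(|\mathcal F|/\delta)$.

## 3 Value Link Functions and the Spliced PO-bilinear Framework

### 3.1 Value Link Functions

Let $z$ and $\tau$ be histories of length $h-1$. Define $V_h^\pi(z,\tau)$ as the expected reward from steps $h,\dots,H$ when the system continues from $\tau$ but $\pi$ is given $z$ in place of $\tau$.

**Definition 2 (Value link function).** A critic $g$ is a value link function for $\pi$ if, for all $h$, $z$ and $\tau$,
$$\mathbb E\big[g_h(z,w_h)\mid\tau_h=\tau;\ \text{uniform actions}\big]=V_h^\pi(z,\tau).\tag{1}$$

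In a POMDP, [USL+22] define link functions by
$$\mathbb E[g_h(z,w_h)\mid s_h=s]=V_h^\pi(z,s)\quad\text{for all memories }z\text{ and latent states }s.$$
Averaging over the conditional law of $s_h$ given $\tau$ yields (1). So Definition 2 is implied by theirs, with uniform roll-out actions.

**Assumption 1 (Realizability for one policy).** The set $\mathcal F$ contains a pair $f^\star=(\pi^\star,g^\star)$ in which $g^\star$ is a value link function for $\pi^\star$.

**Remark 1 (The quantifier in (1) is needed).** In their sections on PSRs and decodable POMDPs, [USL+22] use the link equation only for a memory and a state that can occur together. That weaker requirement cannot give a polynomial bound.

Consider the two-state combination lock with secret $u\in\mathcal A^{H-1}$, whose observations are blank until step $H$. Let $\pi^u$ play $u$, and let $g^u_h=\mathbf 1\{a_{1:h-1}=u_{1:h-1}\}$. The pair for the true secret satisfies (1) when $z=\tau$, and the class of all these pairs has $\ln|\mathcal F|\le H\ln A$. Yet learning the lock takes $\Omega(A^{H-1})$ episodes, as in [KAL16, EJKM22]. Section 4.2 shows that observable POMDPs and PSRs with $K$-step core tests do satisfy (1) in full.

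### 3.2 The Spliced PO-bilinear Actor-critic Framework

The Bellman loss of $f=(\pi,g)$ on an episode $\xi=(\tau_h,y_h)$ is
$$\ell_h(\xi;f)=g_h(\tau_h,w_h)-A\,\pi_h(a_h\mid\tau_h,o_h)\big(r_h+g_{h+1}(\tau_{h+1},w_{h+1})\big).$$
Its absolute value is at most $B:=3AC$. Let $v_h^f(\tau_h)$ be the conditional mean of $g_h(\tau_h,w_h)$ given $\tau_h$ under uniform actions. By importance weighting, for any roll-in policy $\pi'$,
$$\mathbb E^{\pi',h}[\ell_h(\xi;f)\mid\tau_h]=v_h^f(\tau_h)-\mathbb E\big[r_h+v_{h+1}^f(\tau_{h+1})\mid\tau_h;\ a_h\sim\pi\big].\tag{2}$$

Fix a set $I\subseteq[H-1]$ of steps that we allow ourselves to overwrite. The *memory* at step $h$ is $z_h=(o_j,a_j)_{j\in I,\,j<h}$. It takes values in $\mathcal Z_h=\prod_{j\in I,\,j<h}(\mathcal O\times\mathcal A)$, where an empty product is a single point.

For $z\in\mathcal Z_h$, the *spliced loss* $\ell_h^f(z,\xi)$ is the value of $\ell_h(\cdot\,;f)$ on the episode obtained from $\xi$ by overwriting $z_h$ with $z$. It can be computed from $\xi$ without further interaction.

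**Definition 3 (Spliced PO-bilinear AC class).** The system, together with $\mathcal F$ and a pair $f^\star=(\pi^\star,g^\star)\in\mathcal F$, is an $I$-spliced PO-bilinear actor-critic class of rank $d$ if the following holds. For each $h\in[H]$ there are $\mathbb R^d$-valued maps $W_h(f,z)$ and $X_h(\pi,z)$, bounded and measurable in $z$, such that:

- **(a)** for all $f\in\mathcal F$, all policies $\pi'$ occurring in $\mathcal F$, and all $z,z'\in\mathcal Z_h$,
$$\mathbb E^{\pi',h}\big[\ell_h^f(z,\xi)\mid z_h=z'\big]=\langle W_h(f,z),X_h(\pi',z')\rangle;$$
- **(b)** $W_h(f^\star,z)=0$ for all $z\in\mathcal Z_h$;
- **(c)** if $h\in I$, the measures $\mathbb P_h(\cdot\mid\tau)$ span a space of dimension at most $d$.

The memory is now an argument of $W_h$, so the dimension $d$ does not have to account for it.

## 4 Examples of Spliced PO-bilinear Classes

We use the two extreme choices of $I$. The proofs of Lemmas 2 and 3 are in Appendix A.

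### 4.1 PO-bilinear Classes

A PO-bilinear AC class of rank $d$, as defined in [USL+22], satisfies
$$\mathbb E^{\pi',h}[\ell_h(\xi;f)]=\langle W_h(f),X_h(\pi')\rangle$$
with vectors in $\mathbb R^d$. Moreover, each $\pi\in\Pi$ has a link function $g^\pi\in\mathcal G$ with $W_h(\pi,g^\pi)=0$.

**Lemma 1.** Such a class is $\emptyset$-spliced of rank $d$, with $\mathcal F=\Pi\times\mathcal G$ and $\pi^\star$ the best policy in $\Pi$.

*Proof.* Each $\mathcal Z_h$ is a point. Hence (a) and (b) are the two conditions above, and (c) is vacuous. ∎

### 4.2 Systems of Low Rank

**Lemma 2.** A system of rank at most $d$ that satisfies Assumption 1 is $[H-1]$-spliced of rank $d$.

**Example 1 (POMDPs).** The law of $y_h$ given $\tau_h$ is a linear image of the conditional law of $s_h$. The rank is therefore at most $|\mathcal S|$. If the latent transition distributions span a $d$-dimensional space, the conditional law of $s_h$ lies in that space for $h\ge2$, so the rank is at most $d$.

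Suppose also that the emission matrix $\mathbb O$ has full column rank and $\|\mathbb O^\dagger\|_1\le1/\sigma_1$. Then every policy has the link function
$$g_h(z,o)=\sum_sV_h^\pi(z,s)\,\mathbb O^\dagger_{s,o}$$
of [USL+22], which is bounded by $H/\sigma_1$. The same formula applies with the $K$-step emission matrix.

**Example 2 (PSRs).** In a discrete linear PSR, every test probability is linear in the probabilities of the tests in a minimum core set $\mathcal Q$. The rank is therefore at most $|\mathcal Q|$.

Let $\mathcal T\subseteq\mathcal O^K\times\mathcal A^{K-1}$ be a core test set, with predictive state $q_\tau\in\mathbb R^{\mathcal T}$. The value $V_h^\pi(z,\tau)$ is a sum over futures of a test probability given $\tau$, times a coefficient that does not depend on $\tau$. Hence $V_h^\pi(z,\tau)=\langle\mathbb J_h^\pi(z),q_\tau\rangle$ for some vector $\mathbb J_h^\pi(z)$. Put $g_h(z,w)=A^{K-1}\mathbb J_h^\pi(z)[w]$ for $w\in\mathcal T$, and $g_h(z,w)=0$ otherwise. This critic satisfies (1).

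### 4.3 A Separation between the Two Ranks

**Lemma 3.** For all $n\ge1$ and $H\ge2$, there is a POMDP with one latent state, two actions and $|\mathcal O|=2^n$, together with classes $\Pi$ and $\mathcal G$, such that:

- $C=1$ and $\ln(|\Pi||\mathcal G|)=O(nH)$;
- every policy in $\Pi$ has a link function in $\mathcal G$;
- the PO-bilinear rank is at least $|\mathcal O|^{H-1}$.

On this instance the main theorem of [USL+22] gives a bound of at least $2^{2n(H-1)}$ episodes. Theorem 2 below gives $\tilde O(nH^6/\epsilon^2)$ for constant $\delta$.

## 5 Algorithm and Complexity

### 5.1 Algorithm

For each round $t$ and step $h$, the algorithm stores a test batch $\mathcal D_h^t$, a set $\Phi_h^t$ of instruments $\phi:\mathcal Z_h\to[-1,1]$, and a pool $\mathcal P_h^t$ of observations. In the averages below, $z_h$ is the episode's own memory and $z$ is the memory being tested.

---

**Algorithm 1 (SPLICE).** Input: $\mathcal F$, $I$, integers $m,T,L$, and reals $\gamma,R>0$.

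1. Draw $m$ episodes with uniform actions. For each $f=(\pi,g)\in\mathcal F$, let $\hat v(f)$ be the average of $g_1(w_1)$.

2. For $t=1,\dots,T$:

   **(i) Tests.** For each $h$ and $f$, define the set of memories at which $f$ passes all earlier tests:
   $$E_h^t(f)=\Big\{z\in\mathcal Z_h:\ \big|\mathbb E_{\mathcal D_h^i}[\phi(z_h)\ell_h^f(z,\xi)]\big|\le2R\ \text{ for all }i<t,\ \phi\in\Phi_h^i\Big\}.$$
   Define the pooled observations and the memories assembled from them:
   $$\mathcal O_j^t=\bigcup_{i<t}\mathcal P_j^i,\qquad\mathcal Z_h^t=\prod_{j\in I,\,j<h}(\mathcal O_j^t\times\mathcal A).$$

   **(ii) Optimism.** Choose $f^t=(\pi^t,g^t)$ maximizing $\hat v(f)$ subject to $\mathcal Z_h^t\subseteq E_h^t(f)$ for all $h$. If no pair is feasible, choose a fixed element of $\mathcal F$.

   **(iii) Masks.** For $z\in\mathcal Z_h$, set $\chi_h^t(z)=1$ if, for every $k\le h$, the part of $z$ preceding step $k$ lies in $E_k^t(f^t)$. Otherwise set $\chi_h^t(z)=0$.

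   **(iv) Data.** For each $h$, draw $L+3$ independent batches of $m$ episodes from $\mathbb P^{\pi^t,h}$. Call the first $L+1$ batches $\mathcal B_0,\dots,\mathcal B_L$, and the next one $\mathcal D_h^t$. Let $\mathcal P_h^t$ consist of the observations $o_h$ in the last batch.

   **(v) Instruments.** For each $h$ and each seed episode $\xi_0\in\mathcal B_0$, define
   $$\phi_0(z)=\frac{\chi_h^t(z)\,\ell_h^{f^t}(z,\xi_0)}{B},\qquad
   \phi_l(z)=\mathrm{clip}\Big(\frac{\chi_h^t(z)}{2\gamma}\,\mathbb E_{\mathcal B_l}\big[\phi_{l-1}(z_h)\,\ell_h^{f^t}(z,\xi)\big]\Big),\quad l\in[L].$$
   Let $\Phi_h^t$ consist of these $m(L+1)$ functions.

3. Run each of $\pi^1,\dots,\pi^T$ for $m$ episodes. Output the policy $\hat\pi$ with the largest average return.

---

The algorithm uses ordinary episodes only, and it does not need $W_h$ or $X_h$. The masks restrict the power iteration to memories at which $f^t$ passes the earlier tests. A violation found there reveals a direction that the earlier instruments did not cover.

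### 5.2 Sample Complexity

Put $(\bar d,\bar H)=(1,1)$ if $I=\emptyset$, and $(\bar d,\bar H)=(d,H)$ otherwise. Given $\epsilon,\delta\in(0,1)$, set
$$\gamma=\frac{\epsilon}{32\bar dH},\quad T_0=\Big\lceil2d\log_2\frac{4dB}{\gamma}\Big\rceil,\quad T=2HT_0,\quad L=\Big\lceil\log_2\frac B\gamma\Big\rceil,\quad R=\frac{\gamma}{6\sqrt{T_0}}.$$
Let $m$ be the smallest positive integer such that
$$m\ge360\,\bar HT_0\,(B/\gamma)^2\ln\Gamma,\qquad\text{where }\ \Gamma=\frac{|\mathcal F|\,mTB}{\gamma\delta}.\tag{3}$$

**Theorem 1 (PAC guarantee of SPLICE).** Consider an $I$-spliced PO-bilinear AC class of rank $d$. With probability at least $1-\delta$, Algorithm 1 with these parameters satisfies $J(\pi^\star)-J(\hat\pi)\le\epsilon$. The number of episodes it uses is
$$m\big(1+T+TH(L+3)\big)=\tilde O\left(\bar d^{\,2}\bar H\cdot\frac{d^2H^4A^2C^2\ln(|\mathcal F|/\delta)}{\epsilon^2}\right).$$

The proof is in Appendix B.

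**Remark 2 (The case $I=\emptyset$).** Here $\bar d^{\,2}\bar H=1$. In Lemma 5 below, event (E3) then follows from (E2), and (E5) is vacuous. The remaining union bounds involve $f$ only through the triple $(\pi_h,g_h,g_{h+1})$. So $|\mathcal F|$ may be replaced by the largest number of such triples at one step. With Lemma 1, this gives the finite-class bound of [USL+22], with no dependence on the norms of $W_h$ and $X_h$.

**Remark 3 (Infinite classes).** Suppose Definition 3 holds for an infinite class. Run the algorithm on a finite subset $\mathcal F$ containing a pair whose losses $\ell_h$ and initial critic $g_1$ are uniformly within $R$ of those of $f^\star$. Theorem 1 still holds, because the only step that uses $f^\star$ is Lemma 6, which we prove with this slack. Thus $|\mathcal F|$ can be replaced by a sup-norm covering number.

### 5.3 Examples

Combining Theorem 1 with Lemma 2 answers the question in the introduction.

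**Theorem 2 (Sample complexity for low-rank systems).** Suppose the system has rank at most $d$ and Assumption 1 holds. With probability at least $1-\delta$, Algorithm 1 with $I=[H-1]$ achieves $J(\pi^\star)-J(\hat\pi)\le\epsilon$ using
$$\tilde O\left(\frac{d^4H^5A^2C^2\ln(|\mathcal F|/\delta)}{\epsilon^2}\right)$$
episodes. One may take $d=|\mathcal S|$ in a POMDP, $d$ equal to the transition rank in a low-rank POMDP, and $d=|\mathcal Q|$ in a PSR.

**Systems that are not observable.** Only the value of the comparator has to be recoverable from the future. For instance, append to the system an independent two-state POMDP that is driven by the same actions and has no effect on rewards. Its transitions and emissions may be arbitrary. The rank at most doubles, and $g^\star$ remains a link function for $\pi^\star$, so the bound changes by a constant factor. This is true even if other pairs in $\mathcal F$ use the new observations. The enlarged system need not be observable, and no model class for it is supplied.

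**Global optimality.** Since the memory length is unrestricted, $\pi^\star$ may be the globally optimal policy. It is then enough that $\mathcal F$ contain this policy paired with one of its link functions.

For example, take the realizable class $\mathcal M$ of observable low-rank POMDPs considered in [USL+22]. Pair the optimal policy of each model with its link function from Example 1. Theorem 2 gives
$$\tilde O\big(d^4H^7A^2\ln(|\mathcal M|/\delta)/(\sigma_1^2\epsilon^2)\big)$$
episodes, in place of their quasi-polynomial bound. In this model-based special case, polynomial bounds were already known [CBM23, LNSJ23].

## 6 Summary

In a system of low rank, one realizable value link function suffices for polynomial sample complexity, for any memory length and any observation space. Splicing removes the memory from the rank, and learned instruments replace a complete discriminator class. The guarantee is statistical: like PROVABLE, the algorithm is not computationally efficient. We treat finite action sets only, and we do not claim that the exponents of $d$, $H$ and $A$ are optimal.

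## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[CBM23] F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

[DKL+21] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[EJKM22] Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. arXiv:2202.03983.

[FGQ+23] D. Foster, N. Golowich, J. Qian, A. Rakhlin and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. arXiv:2211.14250.

[HP14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

[JKA+17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

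[KAL16] A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[KMN99] M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[LCSJ22] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? arXiv:2204.08967.

[LNSJ23] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.

[LWZ25] H. Liu, C.-Y. Wei and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.

[TKVM22] R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. Reward machines: Exploiting reward function structure in reinforcement learning. *JAIR*, 2022.

[UKB+23] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. arXiv:2207.13081.

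[USL+22] M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[XJ21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[ZJ24] Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

[ZJ25] Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

[ZL26] Y. Zhu and Y. Lu. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.

[ZUSL23] W. Zhan, M. Uehara, W. Sun and J. Lee. PAC reinforcement learning for predictive state representations. *ICLR*, 2023.

[ZXZ+22] H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang and T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

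## A Supplement for Section 4

**Proof of Lemma 2.** Here $z_h=\tau_h$. By Lemma 10, there are histories $\tau^1,\dots,\tau^{d'}$, with $d'\le d$, such that the law of $y_h$ given any $\tau$ equals $\sum_kc_k(\tau)P_k$. In this expression $P_k$ is the law of $y_h$ given $\tau^k$, and the $c_k$ are bounded and measurable. Define
$$X_h(\pi',\tau)_k=c_k(\tau),\qquad W_h(f,z)_k=\int\ell_h\big((z,y);f\big)\,P_k(dy),$$
padding with zeros if $d'<d$. This gives (a). Taking the marginal of $o_h$ gives (c).

For (b), apply (1) at steps $h$ and $h+1$ to obtain
$$W_h(f^\star,z)_k=V_h^{\pi^\star}(z,\tau^k)-\mathbb E\Big[r_h+V_{h+1}^{\pi^\star}\big((z,o_h,a_h),(\tau^k,o_h,a_h)\big)\Big],$$
where $o_h\sim\mathbb P_h(\cdot\mid\tau^k)$ and $a_h\sim\pi^\star_h(\cdot\mid z,o_h)$. This is zero by the definition of $V^{\pi^\star}$. ∎

**Proof of Lemma 3.** Let the observations be independent and uniform on $\{0,1\}^n$, and let $\mathcal A=\{\pm1\}$. The only reward is $r_H=\frac12\mathbf 1\{a_H=1\}$.

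For $u\in\mathcal O^{H-1}$, let $\pi^u$ play $a_j=(-1)^{\langle u_j,o_j\rangle}$ for $j<H$, and $a_H=-1$. For $h\le H$, let
$$g_h^u=\prod_{j<h}a_j(-1)^{\langle u_j,o_j\rangle}.$$
The class $\Pi$ consists of the policies $\pi^u$ and the policy that always plays $1$. The class $\mathcal G$ consists of the critics $g^u$ and the constants $0$ and $\frac12$. These constants provide link functions for all of $\Pi$.

By orthogonality of characters,
$$\mathbb E^{\pi^v,H}\big[\ell_H(\xi;(\pi^u,g^u))\big]=\prod_{j<H}\mathbb E\,(-1)^{\langle u_j+v_j,o_j\rangle}=\mathbf 1\{u=v\}.$$
So the matrix of Bellman losses at step $H$ contains an identity matrix of order $|\mathcal O|^{H-1}$. ∎

## B Proof of Theorem 1

We use the constants
$$\rho=\Big(\frac\gamma B\Big)^3,\qquad\eta=\frac{\epsilon}{12CH},\qquad\beta=\frac{\eta^2}{4d},\qquad\Lambda=\frac{mR^2}{2B^2}=\frac{m\gamma^2}{72T_0B^2}.$$
By (3), $\Lambda\ge5\bar H\ln\Gamma$. Also $\gamma/B=\eta/(8A\bar d)$, so $\rho\le\gamma/B\le\eta$.

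Let $\mu_h^\pi$ be the law of $z_h$ under $\pi$. For a bounded function $\phi$, put
$$x_h^i(\phi)=\mathbb E^{\pi^i,h}\big[\phi(z_h)X_h(\pi^i,z_h)\big].$$
Condition (a) gives
$$\mathbb E^{\pi^i,h}\big[\phi(z_h)\ell_h^f(z,\xi)\big]=\langle W_h(f,z),x_h^i(\phi)\rangle.\tag{4}$$
The *masked Bellman error* of round $t$ at step $h$ is
$$e_h^t=\mathbb E^{\pi^t,h}\big[\chi_h^t(z_h)\,\ell_h(\xi;f^t)\big].$$

### B.1 Learning an Instrument

**Lemma 4.** Fix $t$ and $h$, and condition on all data collected before round $t$. Suppose $e_h^t>8\bar d\gamma$. With probability at least $1-7L\rho^{-1}e^{-\Lambda}$, some $\phi\in\Phi_h^t$ satisfies
$$\mu_h^{\pi^t}\Big\{z:\ \chi_h^t(z)=1,\ \ \big|\langle W_h(f^t,z),x_h^t(\phi)\rangle\big|>\gamma\Big\}>\rho.\tag{5}$$

*Proof.* We abbreviate to $\mu$, $\chi$, $\ell(z,\xi)$, $W(z)$, $X(z)$ and $x(\phi)$. Expectations over $\xi$ are under $\mathbb P^{\pi^t,h}$. Define
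$$(\mathsf T\phi)(z)=\chi(z)\,\mathbb E[\phi(z_h)\ell(z,\xi)]=\chi(z)\langle W(z),x(\phi)\rangle.$$
Let $\hat{\mathsf T}_l$ be the same operator with $\mathbb E_{\mathcal B_l}$ in place of $\mathbb E$. Then $\phi_l=\mathrm{clip}(\hat{\mathsf T}_l\phi_{l-1}/(2\gamma))$, and (5) says that $\mu(|\mathsf T\phi|>\gamma)>\rho$.

**Step 1: a large eigenvalue.** Let $G=\int\chi XW^\top d\mu$. Condition (a) with $z=z'$ gives $\operatorname{tr}G=e_h^t$. The rank of $G$ is at most $\bar d$, since $G$ is $d\times d$ and is a single outer product when $I=\emptyset$. Hence $G$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge8\gamma$.

Take a nonzero $u\in\mathbb C^d$ with $u^\top G=\lambda u^\top$, and put $\psi(z)=u^\top X(z)$. If $\psi$ vanished $\mu$-almost everywhere, we would have $u^\top G=0$. So we may scale $u$ to make $\int|\psi|\,d\mu=1$. Define
$$\alpha(\phi)=\int\psi\phi\,d\mu=u^\top x(\phi),\qquad\kappa(\xi)=\alpha\big(\chi\,\ell(\cdot,\xi)\big).$$
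Then $|\alpha(\phi)|\le\|\phi\|_\infty$ and $|\kappa|\le B$. By Fubini's theorem, for every bounded $\phi$,
$$\mathbb E[\phi(z_h)\kappa(\xi)]=\alpha(\mathsf T\phi)=u^\top Gx(\phi)=\lambda\alpha(\phi).\tag{6}$$
It follows that $\mathbb E[\kappa\mid z_h]=\lambda\psi(z_h)$ almost surely. Writing $\omega=(\mathbb E|\kappa|^2)^{1/2}$, we obtain
$$|\psi|\le\frac{B}{8\gamma}\quad\mu\text{-a.e.},\qquad\omega\ge\mathbb E|\kappa|\ge|\lambda|\ge8\gamma.\tag{7}$$
The next two steps show that both the initial signal and the sampling noise scale with $\omega$.

**Step 2: a good seed.** We have $\omega^2\le\omega^2/4+B^2\Pr(|\kappa|\ge\omega/2)$, so this probability is at least $\gamma^2/B^2$. Except with probability $e^{-m\gamma^2/B^2}\le e^{-\Lambda}$, some $\xi_0\in\mathcal B_0$ has $|\kappa(\xi_0)|\ge\omega/2$. Follow the sequence $\phi_0,\dots,\phi_L$ generated by the first such seed. It starts with
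$$|\alpha(\phi_0)|=\frac{|\kappa(\xi_0)|}{B}\ge\frac{\omega}{2B}.$$

**Step 3: sampling error.** Condition on $\mathcal B_0,\dots,\mathcal B_{l-1}$, which fixes $\phi_{l-1}$. The quantity
$$\alpha(\hat{\mathsf T}_l\phi_{l-1})=\mathbb E_{\mathcal B_l}[\phi_{l-1}(z_h)\kappa(\xi)]$$
is an average of $m$ independent terms. Each term has modulus at most $B$, second moment at most $\omega^2$, and mean $\lambda\alpha(\phi_{l-1})$ by (6).

By Bernstein's inequality, the real part deviates from its mean by more than $s$ with probability at most
$$2\exp\Big(-\frac{ms^2}{2\omega^2+4Bs/3}\Big).$$
The same holds for the imaginary part. Take $s=\gamma\omega/(2B)$. By (7), the denominator is at most $3\omega^2$. So, except with probability $4e^{-m\gamma^2/(12B^2)}\le4e^{-\Lambda}$,
$$\big|\alpha(\hat{\mathsf T}_l\phi_{l-1})-\lambda\alpha(\phi_{l-1})\big|\le\gamma\omega/B.\tag{8}$$

For each fixed $z$, Hoeffding's inequality bounds the probability of $|(\hat{\mathsf T}_l\phi_{l-1}-\mathsf T\phi_{l-1})(z)|>\gamma$ by $2e^{-\Lambda}$. Integrate over $z$ and apply Markov's inequality. Except with probability $2\rho^{-1}e^{-\Lambda}$,
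$$\mu\big(|\hat{\mathsf T}_l\phi_{l-1}-\mathsf T\phi_{l-1}|>\gamma\big)\le\rho.\tag{9}$$
The total failure probability in Steps 2 and 3, over all $l\in[L]$, is at most $7L\rho^{-1}e^{-\Lambda}$.

**Step 4: growth.** Suppose that none of these failures occurs and that (5) fails for every $\phi_l$. By (9), $|\hat{\mathsf T}_l\phi_{l-1}|\le2\gamma$ outside a set of measure at most $2\rho$. The function $2\gamma\phi_l-\hat{\mathsf T}_l\phi_{l-1}$ vanishes outside that set and is bounded by $B$ on it. By (7),
$$\big|2\gamma\alpha(\phi_l)-\alpha(\hat{\mathsf T}_l\phi_{l-1})\big|\le2\rho B\cdot\frac{B}{8\gamma}=\frac{\gamma^2}{4B}\le\frac{\gamma\omega}{B}.$$
Combining this with (8) gives
$$|\alpha(\phi_l)|\ge4|\alpha(\phi_{l-1})|-\omega/B.$$
The right side is at least $2|\alpha(\phi_{l-1})|$ whenever $|\alpha(\phi_{l-1})|\ge\omega/(2B)$. By induction, $|\alpha(\phi_L)|\ge2^L\omega/(2B)\ge4$. This contradicts $\|\phi_L\|_\infty\le1$. ∎

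### B.2 Uniform Convergence

Call $z\in\mathcal Z_h$ *accurate* if
$$\Big|\mathbb E_{\mathcal D_h^i}\big[\phi(z_h)\ell_h^f(z,\xi)\big]-\langle W_h(f,z),x_h^i(\phi)\rangle\Big|\le R\quad\text{for all }i\in[T],\ \phi\in\Phi_h^i,\ f\in\mathcal F.$$

For $j\in I$ and $z\in\mathcal Z_j$, let $U_j^t(z)$ be the set of observations after which some pooled continuation fails a test:
$$U_j^t(z)=\Big\{o\in\mathcal O:\ \chi_H^t\big(z,(o,a),z'\big)=0\text{ for some }a\in\mathcal A,\ z'\in\prod_{k\in I,\,k>j}(\mathcal O_k^t\times\mathcal A)\Big\}.$$
Also define the measure $\nu_j^t(U)=\sum_{i<t}\mathbb P^{\pi^i}(o_j\in U)$.

**Lemma 5.** With probability at least $1-\delta$, all of the following hold.

- **(E1)** $|\hat v(f)-v_1^f|\le R$ for all $f\in\mathcal F$, and each average return in step 3 of the algorithm is within $\epsilon/8$ of its mean.
- **(E2)** Every element of every $\mathcal Z_h^t$ is accurate.
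- **(E3)** For every $h$ and every policy $\pi$ occurring in $\mathcal F$, the inaccurate elements of $\mathcal Z_h$ have $\mu_h^\pi$-measure at most $\rho$.
- **(E4)** Whenever $e_h^t>8\bar d\gamma$, some $\phi\in\Phi_h^t$ satisfies (5).
- **(E5)** For all $t\in[T]$ and $j\in I$,
$$\mu_j^{\pi^t}\big\{z:\ U_j^t(z)\cap\mathcal O_j^t=\emptyset,\ \ \nu_j^t(U_j^t(z))>\beta\big\}\le\rho.$$

*Proof.* For the analysis, draw the batches of step (iv) in advance, independently for every triple $(t,f,h)$. The algorithm reads the entries with $f=f^t$. This does not change its law.

Since $B/\gamma\ge96AH$, $L+1\le B/\gamma$ and $T\ge2$, we have
$$TH|\mathcal F|\le\frac{\delta\Gamma}{96},\qquad T|\mathcal F|mA\le\Gamma,\qquad2|\mathcal F|m(L+1)\le\Gamma,\qquad\rho^{-1}\le\Gamma^3.$$
Recall also that $e^{-\Lambda}\le\Gamma^{-5\bar H}$.

*(E1).* Hoeffding's inequality bounds the failure probability by $2(|\mathcal F|+T)e^{-\Lambda}\le4\delta/96$.

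*(E2).* Condition on all the pools drawn in advance, including those never read. Fix $z\in\mathcal Z_h$ and a round $i$. Given the earlier data and the batches $\mathcal B_0,\dots,\mathcal B_L$ of round $i$, the set $\Phi_h^i$ is fixed and $\mathcal D_h^i$ is an i.i.d. sample from $\mathbb P^{\pi^i,h}$. By (4), Hoeffding's inequality and a union bound over $i$, $\phi$ and $f$,
$$\Pr(z\text{ is inaccurate}\mid\text{pools})\le T\cdot2|\mathcal F|m(L+1)e^{-\Lambda}\le T\Gamma e^{-\Lambda}.\tag{10}$$
These pools contain at most $T|\mathcal F|m$ observations at each step. For each $h$, they therefore generate at most $\Gamma^{|I|}$ memories, and these include every $\mathcal Z_h^t$. So (E2) fails with probability at most $TH\Gamma^{|I|+1}e^{-\Lambda}\le\delta/96$, because $|I|+2\le5\bar H$.

*(E3).* Integrate (10) against $\mu_h^\pi$, apply Markov's inequality, and take a union bound over $\pi$ and $h$. The failure probability is at most $TH|\mathcal F|\Gamma\rho^{-1}e^{-\Lambda}\le\delta/96$.

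*(E4).* By Lemma 4, the failure probability is at most $7THL\rho^{-1}e^{-\Lambda}\le7\delta/96$.

*(E5).* We may assume $I\ne\emptyset$. Fix $t$, $j$ and a deterministic sequence $(f^1,\dots,f^t)$. Run the algorithm with this sequence in place of the choices in step (ii).

In this run the masks do not depend on any pool, so $U_j^t(z)$ depends only on pools at steps $k>j$ and on non-pool batches. It is therefore independent of $\mathcal P_j^1,\dots,\mathcal P_j^{t-1}$. These pools miss a fixed set $U$ with probability
$$\prod_{i<t}\big(1-\mathbb P^{\pi^i}(o_j\in U)\big)^m\le e^{-m\nu_j^t(U)}.$$
Hence each fixed $z$ belongs to the set in (E5) with probability at most $e^{-m\beta}$.

Apply Markov's inequality, and take a union bound over $t$, $j$ and all sequences, one of which is the actual sequence. The failure probability is at most
$$TH|\mathcal F|^T\rho^{-1}e^{-m\beta}\le(\delta/96)\,\Gamma^{T+4}e^{-m\beta}.$$
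Since $\bar d=d$, we have $\eta\ge8d\gamma/B$, and so $\beta\ge\gamma^2/B^2$. By (3), $m\beta\ge180\,T\ln\Gamma$. The failure probability is thus at most $\delta/96$.

The five bounds sum to less than $\delta$. ∎

From now on we work on the event of Lemma 5.

### B.3 Optimism and the Error of One Round

**Lemma 6 (Optimism).** In every round, the program in step (ii) is feasible and $J(\pi^\star)\le v_1^{f^t}+3R$.

*Proof.* By (a) and (b), $\mathbb E^{\pi^\star,h}[\ell_h(\xi;f^\star)]=0$ for every $h$. Summing (2) over $h$ gives $v_1^{f^\star}=J(\pi^\star)$.

Let $f^\circ\in\mathcal F$ be $f^\star$ itself, or its approximation from Remark 3. By (4) and (b), every test of $f^\circ$ has mean at most $R$ in absolute value. By (E2), its empirical value at any $z\in\mathcal Z_h^t$ is at most $2R$ in absolute value. So $f^\circ$ is feasible, and (E1) gives
$$v_1^{f^\star}\le v_1^{f^\circ}+R\le\hat v(f^\circ)+2R\le\hat v(f^t)+2R\le v_1^{f^t}+3R.\qquad∎$$

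Feasibility of $f^t$ implies that $\chi_h^t=1$ on $\mathcal Z_h^t$. In particular, $\chi_1^t=1$.

**Lemma 7.** For every $t$,
$$v_1^{f^t}-J(\pi^t)\le\sum_{h=1}^He_h^t+C\,\mathbb P^{\pi^t}\big(\chi_H^t(z_H)=0\big).$$

*Proof.* Along a trajectory of $\pi^t$, write $\chi_h=\chi_h^t(z_h)$ and $v_h=v_h^{f^t}(\tau_h)$. Then $1=\chi_1\ge\dots\ge\chi_H$. By (2) and $v_{H+1}=0$,
$$\sum_he_h^t=\mathbb E^{\pi^t}\sum_h\chi_h(v_h-r_h-v_{h+1})=v_1-\mathbb E^{\pi^t}\sum_h\chi_hr_h-\mathbb E^{\pi^t}\sum_{h<H}(\chi_h-\chi_{h+1})v_{h+1}.$$
Rewards are nonnegative, so the first expectation on the right is at most $J(\pi^t)$. The second is at most $C\,\mathbb E^{\pi^t}[1-\chi_H]$. ∎

### B.4 Counting the Bad Rounds

**Lemma 8.** For each $h$, at most $T_0$ rounds have $e_h^t>8\bar d\gamma$.

*Proof.* Suppose that $T_0+1$ rounds do, and restrict attention to them. In each such round $t$, (E4) supplies an instrument $\phi^t$ satisfying (5). By (E3), the set in (5) contains an accurate memory $z^t$. Define
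$$Q_{ti}=\langle W_h(f^t,z^t),x_h^i(\phi^i)\rangle.$$
This matrix has rank at most $d$. Its entries are bounded by $B$ because of (4), and $|Q_{tt}|>\gamma$.

Since $\chi_h^t(z^t)=1$, we have $z^t\in E_h^t(f^t)$. Accuracy of $z^t$ then gives $|Q_{ti}|\le3R$ for $i<t$. Therefore
$$\sum_{i<t}Q_{ti}^2\le9R^2T_0=\gamma^2/4.$$
Lemma 11 yields $T_0+1\le2d\log_2(4dB/\gamma)\le T_0$, a contradiction. ∎

**Lemma 9.** In all but at most $|I|T_0$ rounds, $\mathbb P^{\pi^t}(\chi_H^t(z_H)=0)\le3H\eta$.

*Proof.* If $I=\emptyset$, then $\mathcal Z_H^t=\mathcal Z_H$ and the probability is zero. Assume $I\neq\emptyset$.

**Step 1: locating a missed observation.** Consider a trajectory with $\chi_H^t(z_H)=0$. Let $j$ be the smallest element of $I$ with $o_j\in U_j^t(z_j)$. It exists because the largest element of $I$ has this property.

We claim that $U_j^t(z_j)\cap\mathcal O_j^t=\emptyset$. Otherwise $z_j$ has a completion from the pools on which $\chi_H^t$ vanishes. If $j=\min I$, this completion lies in $\mathcal Z_H^t$, contradicting feasibility. If $j$ has a predecessor $j'$ in $I$, then $o_{j'}\in U_{j'}^t(z_{j'})$, contradicting minimality. Consequently,
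$$\mathbb P^{\pi^t}(\chi_H^t=0)\le\sum_{j\in I}\mathbb P^{\pi^t}\big(o_j\in U_j^t(z_j),\ \ U_j^t(z_j)\cap\mathcal O_j^t=\emptyset\big).\tag{11}$$

**Step 2: removing the dependence on the memory.** By (c) and Lemma 10, there is a measure $\nu_j^\circ$ of mass at most $2d$ with $\mathbb P_j(\cdot\mid\tau)\le\nu_j^\circ$ for all $\tau$. Let $\theta=\eta/(4d)$, and let $N_j^t$ be the negative set in a Hahn decomposition of $\nu_j^t-\theta\nu_j^\circ$. Then
$$\nu_j^t(N_j^t)\le2d\theta=\eta/2.\tag{12}$$
For every history $\tau$ and every set $U$ with $\nu_j^t(U)\le\beta$,
$$\mathbb P_j(U\setminus N_j^t\mid\tau)\le\nu_j^\circ(U\setminus N_j^t)\le\beta/\theta=\eta.$$
Apply this with $U=U_j^t(z_j)$, conditionally on $\tau_j$. Use (E5) for the memories at which $\nu_j^t(U)>\beta$. The $j$-th term of (11) is then at most
$$\rho+\eta+\mathbb P^{\pi^t}(o_j\in N_j^t).\tag{13}$$

**Step 3: counting.** Fix $j$, and restrict attention to the rounds with $\mathbb P^{\pi^t}(o_j\in N_j^t)>\eta$. For these rounds define $Q_{ti}=\mathbb P^{\pi^i}(o_j\in N_j^t)$.

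The marginal laws of $o_j$ are mixtures of the measures in (c), so $Q$ has rank at most $d$. Its entries lie in $[0,1]$, and its diagonal entries exceed $\eta$. By (12),
$$\sum_{i<t}Q_{ti}^2\le\nu_j^t(N_j^t)^2\le\eta^2/4.$$
By Lemma 11, there are at most $2d\log_2(4d/\eta)\le T_0$ such rounds.

Discard these rounds for every $j\in I$. In each remaining round, (13) is at most $3\eta$ for all $j$, and (11) gives the claim. ∎

### B.5 Conclusion

Lemmas 8 and 9 exclude at most $(H+|I|)T_0<T$ rounds. For any remaining round $t$, Lemmas 6 and 7 give
$$J(\pi^\star)-J(\pi^t)\le3R+8H\bar d\gamma+3CH\eta\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon4.$$
By (E1), $J(\hat\pi)\ge J(\pi^t)-\epsilon/4$. This proves the accuracy claim.

Finally, (3) gives
$$m=\tilde O\big(\bar d^{\,2}\bar H\,dH^2A^2C^2\ln(|\mathcal F|/\delta)/\epsilon^2\big),$$
and $1+T+TH(L+3)=\tilde O(dH^2)$. Their product is the stated number of episodes. ∎

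## C Auxiliary Lemmas

The first lemma is the barycentric spanner argument of [AK08].

**Lemma 10.** Let $\{P(\cdot\mid\tau)\}_\tau$ be a probability kernel whose values span a space of dimension $d'\le d$. Then there are members $P_1,\dots,P_{d'}$ of this family and measurable functions $c_k$, with $|c_k|\le2$, such that
$$P(\cdot\mid\tau)=\sum_kc_k(\tau)P_k.$$
In particular, every member is dominated by $2\sum_kP_k$, which has mass at most $2d$.

*Proof.* The functionals $P\mapsto P(U)$ separate the points of the span, so some $d'$ of them form a basis of its dual. These functionals identify the family with a spanning subset of $[0,1]^{d'}$, measurably in $\tau$. Choose $d'$ members whose determinant is, in absolute value, at least half the supremum over all such choices. Cramer's rule gives the coefficients and their bound. ∎

The second lemma is a form of the standard elliptical potential argument that needs no bound on the factors.

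**Lemma 11.** Let $Q$ be a real $n\times n$ matrix of rank at most $d$ with entries in $[-b,b]$, and let $0<s\le b$. Suppose that $|Q_{tt}|\ge s$ and $\sum_{i<t}Q_{ti}^2\le s^2/4$ for all $t$. Then $n\le2d\log_2(4db/s)$.

*Proof.* Among the columns, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $Q_{ti}=\langle p_t,x_i\rangle$ with $p_t\in[-b,b]^d$ and $x_i\in[-1,1]^d$.

Put $\lambda=s^2/(12db^2)$ and $\Sigma_t=\lambda\,\mathrm{Id}+\sum_{i<t}x_ix_i^\top$. Then
$$p_t^\top\Sigma_tp_t\le s^2/12+s^2/4=s^2/3.$$
The Cauchy–Schwarz inequality gives $x_t^\top\Sigma_t^{-1}x_t\ge3$, so $\det\Sigma_{t+1}\ge4\det\Sigma_t$. Bounding the determinant by the trace, we get $4^n\le(1+n/\lambda)^d$.

Let $q=n/d$. If $q<1$, the claim is immediate. Otherwise $1+q\le2^q$, and
$$4^q\le1+\frac{12qd^2b^2}{s^2}\le2^q\cdot\frac{12d^2b^2}{s^2}.$$
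Therefore $q\le2\log_2(4db/s)$. ∎
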